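\documentclass[12pt]{article}

\usepackage{amstext,amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{\Large{Failure of the Spectral Gap at Arbitrarily Weak Coupling for an Unbounded Spin Chain whose Finite Marginals Satisfy the Logarithmic Sobolev Inequality.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far one can relax the conditions under which the $q$ Log-Sobolev inequality, $1<q\le 2$, passes from the single-site measures to the Gibbs measure of a chain of unbounded spins. For the phase $|x|^p$, with $p$ conjugate to $q$, we construct a ferromagnetic nearest neighbour interaction with the following properties at every coupling $J\in(0,1]$. The single-site measures satisfy the inequality uniformly in $J$ and in the boundary conditions. Each finite dimensional marginal of the unique tempered Gibbs measure satisfies it uniformly in $J$. The Gibbs measure itself has no spectral gap. The interaction can be made to satisfy any prescribed sublinear version of the exponential integrability hypothesis in Papageorgiou's criterion, so the order of integrability in that hypothesis is optimal. For $q=2$ the phase is Gaussian, and the mixed second derivative of the interaction can grow arbitrarily slowly. A variant shows that the smallness of the coupling cannot be removed from the criterion either, although the lattice is one dimensional.
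\end{abstract}

\section{Introduction}

This paper concerns the $q$ Logarithmic Sobolev inequality (LS$_q$) for real valued spins on $\Z$, with a phase $\phi$ and a nearest neighbour interaction $JV$. A basic principle of the subject is that a uniform inequality for one spin extends to the Gibbs measure when the coupling $J$ is small. Every known form of this principle restricts the size of $V$. Our purpose is to show that the restriction introduced by Papageorgiou in [P1] is of the best possible order.

The classical results, for $q=2$, assume that $\|\partial_x\partial_yV\|_\infty<\infty$. Weakly coupled systems of this type are treated in [Z], [Y], [B-H] and [L], and [O-R] gives an explicit criterion in terms of the single-site constants and the bounds on the mixed derivatives. On the one dimensional lattice, for quadratic interactions and suitably confining phases, the coupling need not be small; see [Z] and [M-N].

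Interactions with $\|\partial_x\partial_yV\|_\infty=\infty$ were taken up in [P1]. There the bound on the mixed derivative is replaced by two conditions on the Gibbs measure $\nu$: its marginals on five consecutive sites satisfy LS$_q$, and $V$ and $|\nabla V|^q$ are exponentially integrable. In [P2] it is deduced that, at weak coupling and under the single-site hypothesis, LS$_q$ for $\nu$ is equivalent to LS$_q$ for these marginals, provided $|\nabla V|^q\le aV+b$. The later papers [I-P] and [K-P] work on $\Z^d$ with $q=2$, and require among other things that $|\nabla V|^2$ be dominated by the phase.

These results leave open whether the integrability condition is really needed. It could be a feature of the proof, where it enters through the entropy inequality. One might expect a weaker condition to suffice, at least for a spectral gap, once the marginals are known to satisfy LS$_q$. We show that this is not so. If the integrability is weakened by an arbitrarily slowly growing factor, the spectral gap can fail at every coupling $J\in(0,1]$. This happens for a translation invariant ferromagnet with log-concave single-site measures and exponentially decaying correlations, in which \emph{every} finite marginal satisfies LS$_q$. We know of no earlier example of this kind.

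The mechanism is as follows. We place weak barriers, which we call ledges, at carefully chosen heights. A long configuration in the shape of a pyramid can rest on them, each spin carrying a small share of the load. This creates a bottleneck for $\nu$. A marginal on a few sites does not see it. Integrating out the remaining spins produces a strong downward force at the ends of the window, and a few ledges cannot resist that force.

Pinning a lattice profile by means of a stationary subsolution is a familiar idea from discrete reaction-diffusion equations; see [Ke] and [C-B]. For the marginals we use a U-bound in the sense of [H-Z], and the tightening argument that goes back to [R].

We work in the following setting. Throughout, $q\in(1,2]$ and $p=q/(q-1)\ge2$.

\textit{Configurations and functions.} The configuration space is $\R^{\Z}$. Test functions $f$ are bounded, Lipschitz, and depend on finitely many spins. We write $\nabla_i=\partial/\partial x_i$ and $|\nabla f|^s=\sum_i|\nabla_if|^s$.

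\textit{The phase and the interaction.} The phase is always $\phi(x)=|x|^p$. We call $V$ \emph{admissible} if it is a symmetric nonnegative $C^2$ function on $\R^2$ with
$$\partial_x^2V\ge0\qquad\text{and}\qquad\partial_x\partial_yV\le0 .$$
Thus $V$ is convex in each spin and ferromagnetic.

\textit{The local specification.} For $J\in(0,1]$, a finite set $\Lambda\subset\Z$ and $\omega\in\R^\Z$, let $\E^{\Lambda,\omega}$ be the probability measure on $\R^\Lambda$ with density proportional to $e^{-H^{\Lambda,\omega}}$, where
$$H^{\Lambda,\omega}=\sum_{i\in\Lambda}\phi(x_i)+J\sum_{\{i,i+1\}\cap\Lambda\neq\emptyset}V(x_i,x_{i+1}),\qquad x_i=\omega_i\ \text{ for } i\notin\Lambda .$$

\textit{The Gibbs measure.} A Gibbs measure is a probability measure $\nu$ with $\nu\E^{\Lambda,\cdot}=\nu$ for all finite $\Lambda$. We call it \emph{tempered} if its one-site marginals form a tight family. As is usual for unbounded spins, uniqueness will mean uniqueness among tempered Gibbs measures; some such restriction is needed already for Gaussian chains. We say that $\nu$ has \emph{exponential decay of correlations} if there is $\rho<1$ such that
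$$|\nu(fg)-\nu f\,\nu g|\le\rho^n\|f\|_{L^2(\nu)}\|g\|_{L^2(\nu)}$$
whenever $f$ depends on the spins $x_i$ with $i\le k$ and $g$ on those with $i\ge k+n$.

\textit{The inequalities.} Put $\Ent_\mu(g)=\mu(g\log g)-\mu g\log\mu g$. A probability measure $\mu$ satisfies LS$_q$ with constant $C$ if
$$\Ent_\mu(|f|^q)\le C\,\mu|\nabla f|^q\quad\text{for all }f.$$
For $1\le s<\infty$, it satisfies the Spectral Gap inequality SG$_s$ with constant $C$ if
$$\mu|f-\mu f|^s\le C\,\mu|\nabla f|^s\quad\text{for all }f.$$

\begin{rem}\label{rem:known}
We use two known facts about these inequalities. First, LS$_q$ implies SG$_q$ \textup{[B-Z]}. Second, there is a constant $c(q)$ such that, for every convex $U:\R\to\R$, the probability measure with density proportional to $e^{-|x|^p-U(x)}$ satisfies LS$_q$ with constant $c(q)$. This is a case of the inequality for $p$-uniformly convex potentials in \textup{[B-L]}.
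\end{rem}

\section{The Main Result}

We first recall the hypotheses of [P1], in a form that allows two of them to vary.

\medskip
\noindent\textbf{Hypotheses.} Let $L\ge1$ and let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing.

\medskip
\noindent\textbf{(H0)}: The measures $\E^{\{i\},\omega}$ satisfy LS$_q$ with a constant $c$ independent of $\omega$.

\medskip
\noindent\textbf{(H1)$_L$}: The marginals of $\nu$ on $L$ consecutive sites satisfy LS$_q$ with a constant $C_L$.

\medskip
\noindent\textbf{(H2)$_\Psi$}: There is $K<\infty$ such that, for all $i,j\in\Z$,
$$\nu\, e^{\Psi(V(x_i,x_j))}\le e^K\qquad\text{and}\qquad\nu\, e^{\Psi(|\nabla V|^q(x_i,x_j))}\le e^K .$$

\noindent\textbf{(H3)}: $J$ is small enough, in terms of $q$, $\Psi$ and the constants above.

\medskip
The main theorem of [P1] states that the Gibbs measure, assumed to exist and to be unique, satisfies LS$_q$ under (H0), (H1)$_5$, (H3) and (H2)$_\Psi$ with a linear function $\Psi(s)=\epsilon s$, $\epsilon>0$. Since $J$ can be absorbed into $V$, a counterexample at weak coupling is meaningful only if the constants stay fixed as $J\to0$. In our first theorem the functions $\phi$ and $V$ stay fixed as well.

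\begin{theorem}\label{thm:main}
Let $q\in(1,2]$ and $\phi(x)=|x|^p$. Let $\Psi:[0,\infty)\to[0,\infty)$ and $G:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\Psi(s)/s\to0$ and $G(s)\to\infty$ as $s\to\infty$. Then there are an admissible $V$ and a constant $C$ with
\begin{equation}\label{eq:growth}
V+|\nabla V|^q\le C\,G(r)\,r^p,\qquad|\partial_x\partial_yV|\le C\,G(r)\,r^{p-2},\qquad r=2+|x|+|y|,
\end{equation}
such that the following statements hold for every $J\in(0,1]$.
\begin{itemize}
\item[(a)] There is a unique tempered Gibbs measure $\nu$. It is translation invariant and has exponential decay of correlations.
\item[(b)] \textup{(H0)}, \textup{(H2)}$_\Psi$, and \textup{(H1)}$_L$ for every $L\ge1$, hold with constants $c$, $K$, $C_L$ that do not depend on $J$.
\item[(c)] The measure $\nu$ does not satisfy SG$_s$ for any $s\in[1,\infty)$. In particular it does not satisfy LS$_q$.
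\end{itemize}
\end{theorem}

The same construction shows that (H3) is also needed.

\begin{theorem}\label{thm:second}
Let $q\in(1,2]$, $\phi(x)=|x|^p$ and $L\ge1$. There is an admissible $V$, satisfying \eqref{eq:growth} with $G\equiv1$, with the following properties. For every $J\in(0,1]$, statement \textup{(a)} holds, and so do \textup{(H0)}, \textup{(H1)}$_L$ and \textup{(H2)}$_\Psi$ with $\Psi(s)=\epsilon s$, where $c$, $C_L$, $K$ and $\epsilon>0$ do not depend on $J$. For every $J\in[\frac12,1]$, statement \textup{(c)} holds.
\end{theorem}

\begin{rem}\label{rem:two}
Let $q=2$. Theorem~\ref{thm:main} shows that, for the Gaussian phase, the classical condition $\|\partial_x\partial_yV\|_\infty<\infty$ cannot be replaced by $|\partial_x\partial_yV|\le CG(r)$ for any $G\uparrow\infty$, even when all finite marginals are assumed to satisfy LS$_2$.

In Theorem~\ref{thm:second} the mixed derivative is bounded, and the Hessian of $H^{\Lambda,\omega}$ is at least $2-2J\|\partial_x\partial_yV\|_\infty$. For small $J$, the Bakry--\'Emery criterion \textup{[B-E]} therefore gives LS$_2$ for $\nu$, which is a limit of finite volume measures (Section~\ref{sec:marg}). So this one dimensional chain passes from LS$_2$ to the absence of a spectral gap as $J$ increases.
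\end{rem}

\textit{The interaction.} The construction depends on a smooth nondecreasing function $m:\R\to[1,\infty)$ such that
\begin{equation}\label{eq:m}
m(2x)\le2m(x)\ \text{ for }x\ge0,\qquad m(x)=o(x)\ \text{ as }x\to\infty .
\end{equation}
Fix a smooth nondecreasing function $\kappa_0$ that vanishes on $(-\infty,0]$ and equals $x^{p-2}$ on $[1,\infty)$. With $\delta=4^{-p-3}$, define
$$\kappa=m\kappa_0,\quad\theta(x)=\int_0^x\kappa,\quad\Theta(x)=\int_0^x\theta,\quad w(x)=\delta+\delta\int_0^x(x-s)\kappa_0(s)\,ds .$$
These four functions are nondecreasing, and the first three vanish on $(-\infty,0]$. For all $x$,
$$0\le w'(x)\le\theta(x)\le x\kappa(x),\qquad\Theta(x)\le x\theta(x),\qquad w(x)\le\delta(2+|x|^p).$$
For $x\ge2$ we also have the following bounds; the lower ones come from integrating over $[x/2,x]$:
\begin{equation}\label{eq:reg}
\begin{gathered}
\kappa(x)=m(x)x^{p-2}\le2^{p-1}\kappa(x/2),\qquad\theta(x)\ge2^{-p}x\kappa(x),\\
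\Theta(x)\ge2^{-p-2}x^2\kappa(x),\qquad 2^{-p-2}\delta x^p\le w(x)\le\delta x^p,\qquad w'(x)\le x^{p-1}.
\end{gathered}
\end{equation}

Fix a smooth even convex function $\sigma\ge0$ with $\sigma(t)=|t|$ for $|t|\ge1$. The function $\sigma^*(t)=\sigma(t)-t\sigma'(t)$ takes values in $[0,1]$ and vanishes for $|t|\ge1$. Set
\begin{gather*}
Q(x,y)=Q(y,x)=\int_y^x(s-y)\kappa(s)\,ds\qquad(x\ge y),\\
S(x,y)=\big(w(x)+w(y)\big)\,\sigma\big(t(x,y)\big),\qquad t(x,y)=\frac{\Theta(x)-\Theta(y)}{w(x)+w(y)} .
\end{gather*}
The term $S$ is a smooth version of $|\Theta(x)-\Theta(y)|$, and $Q$ restores convexity in each variable. Our interaction is
\begin{equation}\label{eq:V}
V(x,y)=W(x,y)+u(x)+u(y),\qquad W=2Q+S,
\end{equation}
where $u$, which will carry the ledges, is a smooth function with
\begin{equation}\label{eq:u}
0\le u\le\Theta,\qquad|u'|\le\theta,\qquad|u''|\le\kappa .
\end{equation}

\begin{lemma}\label{lem:V}
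Under \eqref{eq:m} and \eqref{eq:u}, the interaction $V$ is admissible and satisfies \eqref{eq:growth} with $G=m^2$ and a constant $C=C_1(p)\ge1$. Moreover
\begin{equation}\label{eq:Wx}
-2\theta(y)-\theta(x)\le\partial_xW(x,y)\le2\kappa(x)(x-y)_++2\theta(x),
\end{equation}
\begin{equation}\label{eq:Wsign}
\partial_xW(x,y)\ge0\ \text{ if }x\ge y,\qquad\partial_xW(x,y)\ge\theta(x)\ \text{ if }t(x,y)\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\partial_xQ=\kappa(x)(x-y)$ for $x\ge y$, and $\partial_xQ=\theta(x)-\theta(y)$ for $x\le y$. Hence $Q\in C^2$ and, for all $x,y$,
\begin{equation}\label{eq:Q}
\partial_xQ\le\kappa(x)(x-y),\quad\partial_x^2Q=\kappa(x)+\kappa'(x)(x-y)_+,\quad\partial_x\partial_yQ=-\kappa(x\vee y).
\end{equation}
Writing $t=t(x,y)$, we compute
\begin{align}
\partial_xS&=\sigma'(t)\theta(x)+\sigma^*(t)w'(x),\label{eq:Sx}\\
\partial_x^2S&=\sigma''(t)\frac{(\theta(x)-tw'(x))^2}{w(x)+w(y)}+\sigma'(t)\kappa(x)+\sigma^*(t)w''(x)\ge-\kappa(x),\nonumber\\
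\partial_x\partial_yS&=-\sigma''(t)\frac{(\theta(x)-tw'(x))(\theta(y)+tw'(y))}{w(x)+w(y)}\le0 .\nonumber
\end{align}
The last inequality holds because $\sigma''$ vanishes outside $[-1,1]$ and $0\le w'\le\theta$. Thus $\partial_x^2V\ge2\kappa-\kappa-\kappa=0$ and $\partial_x\partial_yV\le0$. The formulas for the first derivatives give \eqref{eq:Wx} and \eqref{eq:Wsign}. Finally,
\begin{equation}\label{eq:QS}
Q\le\theta(x\vee y)|x-y|,\qquad S\le|\Theta(x)-\Theta(y)|+w(x)+w(y),
\end{equation}
and $|\partial_x\partial_yS|\le4\|\sigma''\|_\infty\,\theta(x\vee y)^2/w(x\vee y)$. The growth bounds now follow from \eqref{eq:reg}, \eqref{eq:u} and \eqref{eq:Wx}, since $(p-1)q=p$ and $m^q\le m^2$.
\end{proof}

Both theorems follow from two propositions. The first says that weak ledges do not affect the marginals.

\begin{proposition}\label{prp:marg}
Assume \eqref{eq:m} and \eqref{eq:u}, and let $J\in(0,1]$. Then statement \textup{(a)} of Theorem~\ref{thm:main} holds, and the one-site marginal of $\nu$ has density at most $Ce^{-|x|^p}$, with $C$ independent of $J$. If in addition
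\begin{equation}\label{eq:weak}
\limsup_{x\to\infty}\frac{x|u'(x)|}{\Theta(x)}<\frac1{8(L+2)},
\end{equation}
then \textup{(H1)}$_L$ holds with a constant independent of $J$.
\end{proposition}

This is proved in Section~\ref{sec:marg}. The second proposition, proved in Section~\ref{sec:pyr}, says that arbitrarily weak ledges can hold up a pyramid.

\begin{proposition}\label{prp:pyr}
There are constants $C_0$ and $N_0\ge2$, depending only on $p$, with the following property. Assume \eqref{eq:m}. Let $N\ge N_0$ be an integer, put $\ell=N^2+2N$, and let $R>0$ and $D=R/N^2$ satisfy
\begin{equation}\label{eq:NR}
m(D/4)\ge N^5,\qquad m(R)\le D .
\end{equation}
Then there are numbers $a_{-\ell},\dots,a_\ell$ with $a_0\ge R$, and a smooth function $u_{N,R}$ supported in $[R/8,2R]$, such that:
\begin{itemize}
\item[(i)] The function $u_{N,R}$ satisfies \eqref{eq:u}, and $|x\,u_{N,R}'(x)|\le C_0N^{-2}\Theta(x)$ for all $x$.
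\item[(ii)] Let $u$ satisfy \eqref{eq:u} and agree with $u_{N,R}$ on $[D/4,2R]$, and let $1/N\le J\le1$. Then, with the convention $a_{\pm(\ell+1)}=-\infty$,
\begin{equation}\label{eq:trap}
\phi'(x)+J\partial_xV(x,y)+J\partial_xV(x,z)\le-JD/4
\end{equation}
whenever $|j|\le\ell$, $x\le a_j+2$, $y\ge a_{j-1}$ and $z\ge a_{j+1}$.
\end{itemize}
\end{proposition}

\noindent\textit{\textbf{Proof of Theorem~\ref{thm:main}.}}
Let $\varepsilon(r)=\sup_{s\ge r}\Psi(s)/s$ for $r\ge1$; this decreases to $0$. Choose $\beta_k\ge1$, $k\ge1$, with
$$\beta_{k+1}>4\beta_k,\qquad G(\beta_k)\ge(k+1)^2,\qquad\varepsilon(\beta_k)\le k^{-3}.$$
Let $m$ increase smoothly from $k$ to $k+1$ on $[\beta_k,2\beta_k]$ and be locally constant elsewhere. Then \eqref{eq:m} holds, $m\to\infty$, $m^2\le G$ and $m(r)^2\varepsilon(r)\to0$.

Take integers $N_n\ge N_0$ with $N_n\to\infty$. Since $m\to\infty$ and $m(x)=o(x)$, we can choose $R_n$ inductively so that $D_n=R_n/N_n^2$ satisfies \eqref{eq:NR} and $D_{n+1}>8R_n$. Put
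$$u=\sum_nu_{N_n,R_n}.$$
The intervals $[D_n/4,2R_n]$ are disjoint, and the $n$th one contains the support of the $n$th term. Therefore $u$ satisfies \eqref{eq:u} and agrees with $u_{N_n,R_n}$ on $[D_n/4,2R_n]$. Also $x|u'(x)|/\Theta(x)\to0$. Define $V$ by \eqref{eq:V}.

Lemma~\ref{lem:V} gives admissibility and \eqref{eq:growth}. Since $V$ is convex in each variable, Remark~\ref{rem:known} gives (H0). Proposition~\ref{prp:marg} gives (a), and (H1)$_L$ for every $L$. Both $\Psi(V)$ and $\Psi(|\nabla V|^q)$ are at most
$$\Psi\big(C_1m(r)^2r^p\big)\le C_1\varepsilon(r)m(r)^2r^p\le\tfrac14(|x|^p+|y|^p)+C .$$
By the Cauchy--Schwarz inequality, $\nu e^{(|x_i|^p+|x_j|^p)/4}\le\nu e^{|x_0|^p/2}$, and this is bounded uniformly in $J$ by Proposition~\ref{prp:marg}. So (H2)$_\Psi$ holds, and (b) is proved.

For (c), fix $J$ and $s$, and take $n$ so large that $JN_n\ge1$. Let $a_j$, $|j|\le\ell$, be the numbers attached to $(N_n,R_n)$. Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $|\chi'|\le2$. Define
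$$f=\prod_{|i|\le\ell}\chi(x_i-a_i),\qquad f_j=\prod_{|i|\le\ell,\ i\ne j}\chi(x_i-a_i).$$
Where $f_j\ne0$, the neighbours of $j$ satisfy $x_{j\pm1}\ge a_{j\pm1}$. There \eqref{eq:trap} shows that the density $\pi_j$ of $\E^{\{j\}}$ obeys $\pi_j(x)\le e^{-JD_n/4}\pi_j(x+1)$ for $x\in[a_j,a_j+1]$. By the DLR equation,
\begin{align*}
\nu|\nabla_jf|^s&\le2^s\,\nu\big(f_j^s\,\E^{\{j\}}\mathbf 1_{[a_j,a_j+1]}\big)\\
&\le2^se^{-JD_n/4}\,\nu\big(f_j^s\,\E^{\{j\}}\mathbf 1_{[a_j+1,a_j+2]}\big)\le2^se^{-JD_n/4}\,\nu f^s .
\end{align*}
The finite marginals of $\nu$ have positive densities, so $\nu f^s>0$. For large $n$ we have $\nu(f=0)\ge\nu(x_0\le R_n)\ge\frac12$. Hence $\nu f\le2\|f-\nu f\|_{L^s(\nu)}$, and so $\|f\|_{L^s(\nu)}\le3\|f-\nu f\|_{L^s(\nu)}$. By \eqref{eq:NR}, $D_n\ge N_n^5\ge2\ell+1$. Summing over $j$, we obtain
$$\frac{\nu|\nabla f|^s}{\nu|f-\nu f|^s}\le6^sD_n\,e^{-JD_n/4}\longrightarrow0\qquad(n\to\infty).$$
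Thus SG$_s$ fails, and LS$_q$ fails by Remark~\ref{rem:known}. \qed

\medskip
\noindent\textit{\textbf{Proof of Theorem~\ref{thm:second}.}}
Fix an integer $N\ge N_0$ with $C_0N^{-2}<1/(8(L+2))$. Repeat the construction with $m\equiv N^5$ and $N_n=N$ for all $n$, taking $D_1\ge N^5$ and $D_{n+1}>8R_n$. Then \eqref{eq:weak} and \eqref{eq:NR} hold, so (a), (H0) and (H1)$_L$ follow as before. Since $m$ is constant, Lemma~\ref{lem:V} gives \eqref{eq:growth} with $G\equiv1$. In particular $\epsilon(V+|\nabla V|^q)\le\frac14(|x|^p+|y|^p)+1$ for small $\epsilon$, which gives (H2)$_\Psi$ with $\Psi(s)=\epsilon s$. The proof of (c) applies to every $J\ge1/N$, because $D_n\to\infty$. \qed

\section{Proof of Proposition~\ref{prp:pyr}}\label{sec:pyr}

In this section $c$ and $C$ denote positive constants depending only on $p$, and $N$ is large in terms of $p$. By \eqref{eq:NR} we have $D\ge N^5$. By \eqref{eq:reg}, each of $\kappa,\theta,\Theta,w$ is comparable on $[R/8,2R]$ to its value at $R$. We will also use that
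\begin{equation}\label{eq:phase}
x^{p-1}=\frac{x\kappa(x)}{m(x)}\le2N^{-3}D\kappa(x)\qquad\text{for }x\in[D/4,2R].
\end{equation}

\begin{lemma}\label{lem:gap}
If $x\in[D/4,2R]$ and $y\le x-D/N^2$, then $t(x,y)\ge1$.
\end{lemma}

\begin{proof}
Since $x-D/N^2\ge x/2$, we have
$$\Theta(x)-\Theta(y)\ge DN^{-2}\theta(x/2)\ge cDN^{-2}m(x)x^{p-1}.$$
Also $w(x)+w(y)\le2x^p$. As $m(x)\ge N^5$ and $x\le2N^2D$, it follows that $t(x,y)\ge cN\ge1$.
\end{proof}

We now define the pyramid. It is symmetric, $a_{-j}=a_j$. Put $M=N^2$, so that $\ell=M+2N$. The flank consists of two parabolic arcs and a final point:
$$a_{M+k}=\begin{cases}R-Dk^2/2,&0\le k\le N,\\ D(2N-k)^2/2,&N\le k<2N,\\ -D/4,&k=2N.\end{cases}$$
The top is almost flat. For $j=M,M-1,\dots,1$ in turn, choose $a_{j-1}\in[a_j,a_j+D/M]$ with
\begin{equation}\label{eq:cap}
t(a_{j-1},a_j)=j/M .
\end{equation}
This is possible by continuity, since $t(a_j,a_j)=0$, while $t(a_j+D/M,a_j)\ge1$ by Lemma~\ref{lem:gap}. Thus $R\le a_j\le R+D$ for $|j|\le M$.

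For $0\le j<\ell$ put
$$b_j=a_j+2\in[D/4,2R],\qquad F_j=\partial_xW(b_j,a_{j-1})+\partial_xW(b_j,a_{j+1}).$$
This is the downward force that the two neighbours exert on a spin at height $b_j$.

\begin{lemma}\label{lem:force}
There is a constant $C_2=C_2(p)\ge2^{p-1}$ such that
$$F_j\le C_2D\kappa(R)\ \text{ for }0\le j\le M+N,\qquad F_j\le-D\kappa(b_j)\ \text{ for }M+N<j<\ell .$$
\end{lemma}

\begin{proof}
Let $\Delta_j=a_{j-1}+a_{j+1}-2a_j$. From the definition of the pyramid, $\Delta_j\ge-D$ for $0\le j\le M+N$, and $\Delta_j\ge3D/4$ for $M+N<j<\ell$. By \eqref{eq:Q}, the contribution of $2Q$ to $F_j$ is at most $2\kappa(b_j)(4-\Delta_j)$. This is at most $CD\kappa(R)$ in the first range and at most $-D\kappa(b_j)$ in the second.

It remains to estimate the contribution of $S$. Suppose first that $M<j<\ell$. Then $a_{j-1}-b_j$ and $b_j-a_{j+1}$ are both at least $D/2-2$. Lemma~\ref{lem:gap} gives $t(b_j,a_{j-1})\le-1$ and $t(b_j,a_{j+1})\ge1$. By \eqref{eq:Sx} the contribution is $-\theta(b_j)+\theta(b_j)=0$.

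Suppose now that $0\le j\le M$. The function $\sigma'$ is odd and Lipschitz, so \eqref{eq:cap} gives
$$\big|\sigma'(t(a_j,a_{j-1}))+\sigma'(t(a_j,a_{j+1}))\big|\le C/M .$$
For $j=M$ we used here that $t(a_M,a_{M+1})\ge1$, by Lemma~\ref{lem:gap}. For $x\in[R,2R]$ and any $y$, \eqref{eq:reg} and \eqref{eq:NR} give
$$\big|\partial_x\big[\sigma'(t(x,y))\big]\big|=\sigma''(t)\frac{|\theta(x)-tw'(x)|}{w(x)+w(y)}\le C\,\frac{\theta(x)}{w(x)}\le C\,\frac{m(R)}R\le\frac CM .$$
So the previous bound remains true, with a larger $C$, when the first argument $a_j$ is replaced by $b_j$. By \eqref{eq:Sx} and \eqref{eq:phase}, the contribution of $S$ is at most $C\theta(b_j)/M+2w'(b_j)\le CD\kappa(R)$.
\end{proof}

\noindent\textit{\textbf{Proof of Proposition~\ref{prp:pyr}.}}
Let $A=\{a_{M+k}:0\le k\le N\}\subset[R/2,R]$, and let $B\ge2$ be a constant to be chosen. Let $g$ be the indicator of $A+[-2BD,2BD]$, convolved with a standard mollifier of radius $BD$. Then $0\le g\le1$, and $g=1$ within distance $BD$ of $A$. Moreover
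$$|g'|\le\frac C{BD},\qquad\int g\le8BDN .$$
For $N$ large in terms of $B$, the support of $g$ lies in $[R/3,2R]$. By rescaling a fixed bump function, choose a smooth $g_1\ge0$, supported in $[R/8,R/4]$, with
$$\int g_1=\int g,\qquad g_1\le\frac{CB}N,\qquad|g_1'|\le\frac{CB}{N^3D}.$$
Define
$$u_{N,R}(x)=C_2D\kappa(R)\int_{-\infty}^x(g_1-g).$$
This function is supported in $[R/8,2R]$. It is nonnegative because the support of $g_1$ lies to the left of that of $g$.

Choose first $B$ and then $N_0$ large in terms of $p$. Then $g_1\le1$ and, on $[R/8,2R]$,
\begin{gather*}
|u_{N,R}''|\le C\kappa(R)\big(B^{-1}+BN^{-3}\big)\le\kappa(R/8),\\
x|u_{N,R}'(x)|\le2C_2RD\kappa(R)\le C_0N^{-2}\Theta(R/8).
\end{gather*}
Once $N^2\ge C_0$, the second bound and $\Theta(x)\le x\theta(x)$ give $|u_{N,R}'|\le\theta$, hence also $u_{N,R}\le\Theta$. This proves (i).

We turn to (ii). Since $V$ is admissible, the left side of \eqref{eq:trap} is nondecreasing in $x$ and nonincreasing in $y$ and $z$. For $|j|<\ell$ it is therefore enough, by symmetry, to show that
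\begin{equation}\label{eq:goal}
\phi'(b_j)+J\big(F_j+2u'(b_j)\big)\le-JD/4,\qquad0\le j<\ell .
\end{equation}
If $j\le M+N$, then $b_j$ is within distance $2D$ of $A$, so $u'(b_j)=-C_2D\kappa(R)$. If $j>M+N$, then
$$2u'(b_j)\le2C_2D\kappa(R)g_1(b_j)\le\tfrac12D\kappa(b_j),$$
because $g_1\le CB/N$ and $g_1$ vanishes below $R/8$. In both cases Lemma~\ref{lem:force} gives
$$F_j+2u'(b_j)\le-\tfrac12D\kappa(b_j).$$
By \eqref{eq:phase} and $J\ge1/N$, we have $\phi'(b_j)\le2pN^{-3}D\kappa(b_j)\le\frac14JD\kappa(b_j)$. Since $\kappa(b_j)\ge1$, this proves \eqref{eq:goal}.

Finally let $|j|=\ell$, so that $x\le2-D/4<0$. By \eqref{eq:u} and \eqref{eq:Wx}, $\partial_xV(x,y)\le0$ for every $y$. Also $\phi'(x)\le-2(D/4-2)\le-D/4$. So \eqref{eq:trap} holds here too, whatever the neighbours are. \qed

\section{Proof of Proposition~\ref{prp:marg}}\label{sec:marg}

In this section and the next, constants may depend on $p$, $m$, $u$ and $L$, but not on $J\in(0,1]$. From \eqref{eq:reg}, \eqref{eq:u} and \eqref{eq:QS}, for each $b>0$ there is $C(b)$ such that
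\begin{equation}\label{eq:oneside}
JW(x,y)\le JV(x,y)\le C(b)\big(1+|x|^p+J\Theta(x)\big)\qquad\text{for }|y|\le b,\ x\in\R .
\end{equation}

Let $\mu(dx)=e^{-\phi(x)-2Ju(x)}dx$, and consider on $L^2(\mu)$ the transfer operator
$$Tf(x)=\int e^{-JW(x,y)}f(y)\,\mu(dy).$$
It is self-adjoint and Hilbert--Schmidt, with a strictly positive kernel. By Jentzsch's theorem, $\lambda=\|T\|$ is a simple eigenvalue with a positive eigenfunction $h$, and the norm of $T$ on $h^\perp$ is $\rho\lambda$ for some $\rho=\rho(J)<1$. We normalise $\mu(h^2)=1$ and put $\psi=-\log h$. The identity $h=\lambda^{-1}Th$ shows that $\psi\in C^1$.

\begin{lemma}\label{lem:h}
We have $c\le\lambda\le C$ and $-C\le\psi(x)\le C(1+|x|^p+J\Theta(x))$.
\end{lemma}

\begin{proof}
Clearly $\lambda\le\mu(\R)\le C$, and testing $T$ on the indicator of $[-1,0]$ gives $\lambda\ge c$. Next, $\lambda h\le\mu(h)\le\mu(\R)^{1/2}$, so $h\le C$. Since $\mu(h^2)=1$ and $\mu\le e^{-\phi}dx$, there is $b$ independent of $J$ with $\int_{-b}^bh\,d\mu\ge c$. Hence $\lambda h(x)\ge c\exp(-\sup_{|y|\le b}JW(x,y))$, and \eqref{eq:oneside} applies.
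\end{proof}

Let $\nu$ be the law of the stationary Markov chain with one-site law $h^2\mu$ and transition kernel
$$P(x,dy)=\frac{e^{-JW(x,y)}h(y)}{\lambda h(x)}\,\mu(dy).$$
Its marginal on $I=\{1,\dots,n\}$ has density $e^{-\Phi_I}$, where
\begin{equation}\label{eq:Phi}
\Phi_I=(n-1)\log\lambda+\psi(x_1)+\psi(x_n)+\sum_{i=1}^n(\phi+2Ju)(x_i)+J\sum_{i=1}^{n-1}W(x_i,x_{i+1}).
\end{equation}
It follows that $\nu$ is a translation invariant Gibbs measure. Its correlations decay at rate $\rho$. By Lemma~\ref{lem:h}, its one-site density is at most $Ce^{-\phi}$.

For uniqueness, let $f$ depend on the spins in $[-k,k]$, where $k\ge1$, and let $\Lambda_n=\{-n+1,\dots,n-1\}$ with $n>k$. Then $\E^{\Lambda_n,\omega}f$ is a ratio of two integrals over $x_{-k},\dots,x_k$. The boundary condition enters them only through the functions
$$(T/\lambda)^{n-k-1}e^{-JW(\omega_{\pm n},\cdot)},$$
evaluated at $x_{\pm k}$. These differ from $\lambda h(\omega_{\pm n})h$ by at most $C\rho^{n-k-1}$ in $L^2(\mu)$. Since $h$ is bounded below on compact sets, $\E^{\Lambda_n,\omega}f\to\nu f$ uniformly over $\omega_{\pm n}$ in any compact set. Integrating against a tempered Gibbs measure $\nu'$ gives $\nu'f=\nu f$. This proves the first part of Proposition~\ref{prp:marg}.

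The second part rests on the next lemma, which measures the downward force at the ends of a window. It is proved in Section~\ref{sec:tension}.

\begin{lemma}\label{lem:tension}
For all $x\in\R$,
$$|\psi'(x)|\le C(1+\theta(x))\qquad\text{and}\qquad x\psi'(x)\ge\tfrac12J\Theta(x)-C .$$
\end{lemma}

For an interval $I\subset\Z$ define
$$\U_I=1+\sum_{i\in I}|x_i|^p+J\max_{i\in I}\Theta(x_i)+J\sum_{i,i+1\in I}Q(x_i,x_{i+1}).$$
If $I$ has at most $L+2$ sites, then \eqref{eq:u}, \eqref{eq:QS} and Lemma~\ref{lem:h} give
\begin{equation}\label{eq:PhiU}
-C\le\Phi_I\le C\,\U_I .
\end{equation}

\begin{lemma}\label{lem:U}
Assume \eqref{eq:weak}. If $I$ has at most $L+2$ sites and $f$ depends only on the spins in $I$, then
$$\nu(\U_I|f|^q)\le C\nu|\nabla f|^q+C\nu|f|^q .$$
\end{lemma}

\begin{proof}
Let $I=\{1,\dots,n\}$. We bound $x\cdot\nabla\Phi_I$ from below. For $x\ge y$, since $s\kappa(s)$ is nondecreasing,
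$$x\partial_xQ+y\partial_yQ=\int_y^x\big(x\kappa(x)-y\kappa(s)\big)\,ds\ge Q .$$
By \eqref{eq:Sx},
$$x\partial_xS+y\partial_yS=\sigma'(t)\big(x\theta(x)-y\theta(y)\big)+\sigma^*(t)\big(xw'(x)+yw'(y)\big).$$
Both terms are nonnegative. When $|t|\ge1$ the first is at least $|\Theta(x)-\Theta(y)|$, because $x\theta(x)-\Theta(x)$ is nondecreasing. In all cases, therefore,
$$x\partial_xW+y\partial_yW\ge2Q+|\Theta(x)-\Theta(y)|-w(x)-w(y).$$

We insert this bound and Lemma~\ref{lem:tension} into \eqref{eq:Phi}. We also use $x\phi'(x)-2w(x)\ge|x|^p-1$ and
$$\max_{i\in I}\Theta(x_i)\le\Theta(x_1)+\sum_{i<n}|\Theta(x_i)-\Theta(x_{i+1})| .$$
The result is
$$x\cdot\nabla\Phi_I\ge\sum_{i\in I}|x_i|^p+\frac J2\max_{i\in I}\Theta(x_i)+2J\sum_{i<n}Q(x_i,x_{i+1})-2J\sum_{i\in I}|x_iu'(x_i)|-C .$$
By \eqref{eq:weak} and $n\le L+2$, we have $2\sum_i|x_iu'(x_i)|\le\frac14\max_i\Theta(x_i)+C$. Hence
\begin{equation}\label{eq:drift}
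x\cdot\nabla\Phi_I\ge\tfrac14\U_I-C .
\end{equation}

The gradient of $\Phi_I$ grows at most polynomially, and $e^{-\Phi_I}\le C\exp(-\sum_i|x_i|^p)$. So we may integrate by parts. Young's inequality, with $(q-1)p=q$, then gives
\begin{align*}
\nu\big(|f|^q\,x\cdot\nabla\Phi_I\big)&=n\,\nu|f|^q+\nu\big(x\cdot\nabla(|f|^q)\big)\\
&\le n\,\nu|f|^q+\frac18\,\nu\Big(|f|^q\sum_{i\in I}|x_i|^p\Big)+C\nu|\nabla f|^q .
\end{align*}
Together with \eqref{eq:drift}, this proves the lemma.
\end{proof}

\noindent\textit{\textbf{End of the proof of Proposition~\ref{prp:marg}.}}
Assume \eqref{eq:weak}. Let $I=\{1,\dots,L\}$ and $I'=\{0,\dots,L+1\}$, and let $f$ depend only on the spins in $I$.

\medskip
\noindent Step 1: a defective inequality. Suppose that $\nu|f|^q=1$, and let $\tilde\nu=|f|^q\nu$. For $i\in I$ let $\pi_i$ be the density of $\E^{\{i\}}$. Under $\tilde\nu$, the conditional density of $x_i$ given all the other spins is $\tilde\pi_i=\pi_i|f|^q/\E^{\{i\}}|f|^q$. Let $\gamma_i$ be the conditional density of $x_i$ given $x_1,\dots,x_{i-1}$ under $\tilde\nu$, so that $\prod_{i\in I}\gamma_i=|f|^qe^{-\Phi_I}$. As in the proof of Han's inequality, Jensen's inequality gives
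$$\tilde\nu\log(\gamma_i/\tilde\pi_i)\le\log\tilde\nu(\gamma_i/\tilde\pi_i)\le0 .$$
Therefore
$$\Ent_\nu(|f|^q)=\tilde\nu\Big(\Phi_I+\sum_{i\in I}\log\gamma_i\Big)\le\sum_{i\in I}\nu\Ent_{\E^{\{i\}}}(|f|^q)+\tilde\nu\Big(\Phi_I+\sum_{i\in I}\log\pi_i\Big).$$
By Remark~\ref{rem:known}, the first sum on the right is at most $c(q)\,\nu|\nabla f|^q$.

Since $\phi,V\ge0$, the density $\pi_i$ is at most the reciprocal of its normalising integral. Restricting that integral to $[-1,0]$ and using \eqref{eq:oneside}, we find $\log\pi_i\le C\,\U_{I'}$. By \eqref{eq:PhiU} we also have $\Phi_I\le C\,\U_{I'}$. Lemma~\ref{lem:U}, applied to $I'$, now gives
\begin{equation}\label{eq:def}
\Ent_\nu(|f|^q)\le C\nu|\nabla f|^q+C\nu|f|^q .
\end{equation}
By homogeneity this holds without the normalisation.

\medskip
\noindent Step 2: a spectral gap inequality. Let $\bar f$ be the Lebesgue average of $f$ on the cube $[-b,b]^I$. By \eqref{eq:PhiU}, $\Phi_I$ is bounded on this cube, uniformly in $J$. We use the $L^q$ Poincar\'e inequality for Lebesgue measure inside the cube, and $\U_I\ge b^p$ outside it, to get
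$$\nu|f-\bar f|^q\le C(b)\,\nu|\nabla f|^q+b^{-p}\,\nu\big(\U_I|f-\bar f|^q\big).$$
Apply Lemma~\ref{lem:U} to $f-\bar f$, and take $b$ large enough to absorb the term $Cb^{-p}\nu|f-\bar f|^q$. Since $\nu|f-\nu f|^q\le2^q\nu|f-\bar f|^q$, we obtain
\begin{equation}\label{eq:SG}
\nu|f-\nu f|^q\le C\nu|\nabla f|^q .
\end{equation}

\medskip
\noindent Step 3: removing the defect. We may assume that $f\ge0$ and $\nu f^q=1$. Put $v=f-1$ and $\alpha=\nu|v|^q$, so that $\alpha\le4$. Since $|\nu f-1|\le\|f-\nu f\|_{L^q(\nu)}$, inequality \eqref{eq:SG} gives $\alpha\le C\nu|\nabla f|^q$. Because $q\le2$, we have
$$s^q\log s^q-s^q+1\le C|s-1|^q\big(1+\log_+|s-1|^q\big)\qquad\text{for all }s\ge0 .$$
From $s\log s\ge-1/e$ and $\alpha\le4$ we get $\nu(|v|^q\log_+|v|^q)\le\Ent_\nu(|v|^q)+2\alpha$. Applying \eqref{eq:def} to $v$, we conclude that
$$\Ent_\nu(f^q)\le C\big(\Ent_\nu(|v|^q)+3\alpha\big)\le C\nu|\nabla f|^q .$$
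This is (H1)$_L$, with a constant independent of $J$. \qed

\section{Proof of Lemma~\ref{lem:tension}}\label{sec:tension}

Differentiating $\lambda h=Th$ gives
\begin{equation}\label{eq:psi}
\psi'(x)=J\int\partial_xW(x,y)\,P(x,dy).
\end{equation}
In view of \eqref{eq:Wsign}, the main task is to show that $t(x,y)\ge1$ with high $P(x,\cdot)$-probability when $x$ is large. We will use the bound
\begin{equation}\label{eq:P}
P(x,dy)\le C\,e^{\psi(x)-\psi(y)-\phi(y)}\,dy,
\end{equation}
which follows from $W,u\ge0$ and $\lambda\ge c$. By Lemma~\ref{lem:h}, it gives $P(x,dy)\le Ce^{-\phi(y)}dy$ for $x$ in a fixed compact set. So $\psi'$ is bounded on compact sets, uniformly in $J$.

Since $\partial_x\partial_yW\le0$, the density of $P(x',\cdot)$ with respect to $P(x,\cdot)$ is nondecreasing when $x'\ge x$. Hence $P(x,\cdot)$ increases stochastically with $x$. By \eqref{eq:Wx}, this gives
\begin{equation}\label{eq:neg}
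0\ge\psi'(x)\ge-2\int\theta(y)P(0,dy)\ge-C\qquad\text{for }x\le0 .
\end{equation}

\begin{lemma}\label{lem:upper}
There is $\xi\ge2$, independent of $J$, such that for $y\ge x\ge\xi$,
$$\psi'(x)\le2^{p+3}\theta(x)\qquad\text{and}\qquad\psi(x)-\psi(y)\le\log2 .$$
\end{lemma}

\begin{proof}
Write $z_-=\max(-z,0)$. For $x\ge0$, stochastic monotonicity gives
$$\int z_-P(x,dz)\le\int z_-P(0,dz)\le C .$$
Thus $\int(x-z)_+P(x,dz)\le2x$ for large $x$. From \eqref{eq:psi}, \eqref{eq:Wx} and \eqref{eq:reg} we get $\psi'(x)\le4x\kappa(x)+2\theta(x)\le2^{p+3}\theta(x)$.

For the second claim, increase $\xi$ so that $\mu([\xi,\infty))\le\lambda/2$ for all $J$. Let $h^*=\sup_{z\ge x}h(z)$, which is finite. By \eqref{eq:Wsign}, $W(y,z)\ge W(x,z)$ whenever $y\ge x\ge z$. Hence, for $y\ge x$,
$$\lambda h(y)\le\int_{z\le x}e^{-JW(x,z)}h(z)\,\mu(dz)+h^*\mu([x,\infty))\le\lambda h(x)+\frac\lambda2h^* .$$
Taking the supremum over $y\ge x$ gives $h^*\le2h(x)$.
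\end{proof}

\begin{lemma}\label{lem:drop}
Let $x\ge2\xi$ and $E_x=\{y:t(x,y)<1\}$. Then $E_x\subset[x/2,\infty)$, and $P(x,dy)\le Ce^{-\phi(y)/2}dy$ on $E_x$.
\end{lemma}

\begin{proof}
For $y\ge x$ the bound follows from \eqref{eq:P} and Lemma~\ref{lem:upper}. Let $y\in E_x$ with $y<x$. Then
$$\Theta(x)-\Theta(y)<2w(x)\le2\delta x^p .$$
On the other hand, convexity of $\Theta$ and \eqref{eq:reg} give
$$\Theta(x)-\Theta(x/2)\ge\Theta(x)/2\ge2^{-p-3}x^p>2\delta x^p .$$
So $y>x/2\ge\xi$. Integrating the first bound of Lemma~\ref{lem:upper} from $y$ to $x$, and recalling that $\delta=4^{-p-3}$, we find
$$\psi(x)-\psi(y)\le2^{p+3}\big(\Theta(x)-\Theta(y)\big)\le2^{2p+4}\delta y^p=\phi(y)/4 .$$
Now apply \eqref{eq:P}.
\end{proof}

\noindent\textit{\textbf{Proof of Lemma~\ref{lem:tension}.}}
By \eqref{eq:Wx} and \eqref{eq:Wsign},
$$\partial_xW(x,y)\ge\theta(x)-2\big(\theta(x)+\theta(y)\big)\mathbf 1_{E_x}(y).$$
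So for $x\ge2\xi$, \eqref{eq:psi} and Lemma~\ref{lem:drop} give
$$\psi'(x)\ge J\Big(\theta(x)-C\int_{x/2}^\infty\big(\theta(x)+\theta(y)\big)e^{-\phi(y)/2}\,dy\Big).$$
The integral tends to $0$ as $x\to\infty$, because $\theta$ grows at most polynomially. Hence, for $x$ beyond a threshold independent of $J$,
$$\tfrac12J\theta(x)\le\psi'(x)\le2^{p+3}\theta(x).$$
Since $x\theta(x)\ge\Theta(x)$, both claims of the lemma hold for such $x$. For $x\le0$ they follow from \eqref{eq:neg}. On the remaining compact interval they follow from the boundedness of $\psi'$. \qed

\section{Conclusion}

We have shown that the criterion of [P1] cannot be improved in either of two directions. The coupling must be small, even on the one dimensional lattice. Also, the linear function in (H2) cannot be replaced by any sublinear one, even if (H1) is assumed for windows of every length. Among concave functions $\Psi$ this leaves no intermediate case. Indeed $\Psi(s)/s$ then has a limit; if the limit is positive, (H2)$_\Psi$ implies the hypothesis of [P1], and if it is zero, Theorem~\ref{thm:main} applies.

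Since SG$_2$ fails in these examples, so does every inequality whose linearisation is SG$_2$. This includes the modified Log-Sobolev inequalities of [G-G-M], which are discussed at the end of [P1]. So one cannot compensate for a weaker (H2) by weakening the conclusion to an inequality of that family.

Three limits of the results should be kept in mind. Uniqueness is proved only among tempered Gibbs measures. The decay of correlations is proved for $\nu$, and not uniformly over boundary conditions. Finally, Theorem~\ref{thm:main} relaxes the two bounds in (H2) together, and does not decide whether the bound on $V$, or the bound on $|\nabla V|^q$, would suffice on its own.

\end{document}
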